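# Joint Tail Equivalence at Finite Thresholds and Many Sites for Positively Correlated Scale Mixtures with Log-Laplace Nuggets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplicative log-Laplace nugget makes it feasible to fit random scale-mixture models to threshold exceedances at hundreds of sites. The existing guarantee that it preserves extremal dependence concerns two sites and an infinitely high threshold. We give guarantees for finite thresholds and any number $D$ of sites. Consider three standard scale mixtures with nonnegative Gaussian correlations, and suppose that the ratio $b$ of the largest marginal tail index to the nugget index is below one. Then the nugget changes the copula probability of every increasing event by at most an explicit factor per site. If the smooth process exceeds its $1-v$ quantile at all sites with probability $v^\kappa$, the logarithm of this probability falls by at most an absolute constant times $b\kappa\log(eD/\kappa)$, provided that $b\le1/2$, $v\le0.05$ and $D\le v^{-1/b}$. Clustered designs attain this order. For these three models and a fourth, with continuous components on a compact domain, the relative error in joint exceedance probabilities above the 0.95 quantile vanishes uniformly if and only if the nugget index grows faster than $\log D$.

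**Keywords:** Nugget, Peaks-over-threshold, Positive dependence, Random scale mixture, Tail dependence

## 1. Introduction

Random scale mixtures describe a wide range of spatial tail behaviour, but their censored likelihoods are expensive to evaluate. Shi, Zhang and Shaby (2026) remove this cost by multiplying the process by independent log-Laplace variables. They justify the change with a joint tail equivalence theorem for pairs of sites, in the limit of high thresholds.

The modified model is used far from that setting. Their precipitation analysis has 590 stations and a threshold at the 0.95 quantile. Risk calculations involve many sites and finite return periods, and pairwise limits do not control such quantities.

In this paper we bound the effect of the nugget at finite thresholds and in any dimension. The bounds rest on two structural properties of the smooth process, stochastic monotonicity and a dilation inequality. We prove both for three of the four models considered by Shi, Zhang and Shaby (2026), assuming nonnegative Gaussian correlations. A separate argument gives a weaker bound for the fourth.

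### 1.1 Tail Dependence at Many Sites

Let $X_j=X(s_j)$, $j=1,\dots,D$, have continuous margins, and put $U_j=F_{X_j}(X_j)$. For $\boldsymbol v\in[0,1]^D$, the joint exceedance probability is
$$P(\boldsymbol v)=\Pr(U_1>1-v_1,\dots,U_D>1-v_D).$$
We write $P(v)$ when all entries equal $v$, and define
$$\chi(v)=P(v)/v,\qquad \kappa(v)=\log P(v)/\log v .$$
Thus $\kappa(v)$ is the effective number of independent sites at level $1-v$. When the limits exist, we put $\chi=\lim_{v\to0}\chi(v)$ and $\eta=\lim_{v\to0}1/\kappa(v)$. The latter equals the coefficient of Ledford and Tawn (1996) whenever $P(v)$ is regularly varying at zero. A star marks the corresponding quantity for the smooth process $X^*$. Inequalities between vectors are componentwise.

### 1.2 Scale-Mixture Models

Let $Z(s)$ be a standard Gaussian process **with nonnegative correlations**; singular correlation matrices are allowed. Let $W(s)=1/[1-\Phi\{Z(s)\}]$, and let the scale $R$ be independent of $Z$. We use the model labels of Shi, Zhang and Shaby (2026).

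- **(M1)** (Huser and Wadsworth, 2019.) $X^*(s)=R^\phi W(s)^{1-\phi}$, with $R$ standard Pareto and $0<\phi<1$.
- **(M2)** (Majumder et al., 2024.) $X^*(s)=R(s)^\phi W(s)^{1-\phi}$, with $R(s)$ a Brown–Resnick process on standard Pareto margins and $0<\phi<1$.
- **(M3)** (Hazra et al., 2025.) $X^*(s)=R(s)Z(s)$, with $R(s)=\sum_{k=1}^KB_k(s)^{1/\gamma}S_k$ and independent Pareto$(\gamma)$ variables $S_k$.
- **(M4)** (Shi, Zhang, Risser and Shaby, 2026.) $X^*(s)=R(s)^{\phi(s)}W(s)$, with $\phi(s)>0$, $R(s)=\sum_{k=1}^KB_k(s)S_k$ and independent Lévy$(0,\gamma_k)$ variables $S_k$.

The basis functions $B_k$ are nonnegative, and at each site at least one is positive. The marginal tails are regularly varying. Their index $\alpha^*(s)$ is $\min\{1/\phi,1/(1-\phi)\}$ in (M1) and (M2), $\gamma$ in (M3), and $\min[1/\{2\phi(s)\},1]$ in (M4) (Shi, Zhang and Shaby, 2026, Corollary 1).

### 1.3 Existing Tail Equivalence Results

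Let $\alpha_0$ be the tail index of the nugget. Theorem 2 of Shi, Zhang and Shaby (2026) assumes regular variation, positive correlation and $\alpha_0\ge2\sup_s\alpha^*(s)$. For a pair of sites it gives
$$\eta_{ij}=\eta^*_{ij},\qquad c_{ij}\chi^*_{ij}\le\chi_{ij}\le C_{ij}\chi^*_{ij},\tag{1}$$
with explicit constants $c_{ij}<1<C_{ij}$. The proof uses the lemma of Breiman (1965).

Janssen and Drees (2016) and Das et al. (2022) extend that lemma to regular variation on subcones in any fixed dimension. These are also limit theorems. For simultaneous exceedances with a common marginal index, their moment condition reads $\alpha_0>\alpha^*/\eta^*$, and $1/\eta^*$ can be as large as $D$. Engelke et al. (2019) obtain limiting pairwise coefficients for general random scale constructions.

The closest finite-level result we know is qualitative. Siburg and Strothmann (2021) show that Markov products cannot increase a stochastically increasing bivariate copula. The upper bound in Theorem 1(b) below applies that principle in several variables. Our contributions are the quantitative bounds, their dependence on $D$, and the verification of the required structure for the scale mixtures.

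## 2. Model

### 2.1 Construction

Let $L_1,\dots,L_D$ be independent variables with density $e^{-|x|}/2$, independent of $X^*$. The nuggeted model is
$$X_j=\epsilon_jX_j^*,\qquad \epsilon_j=\exp(L_j/\alpha_0).$$
Put $b_j=\alpha^*_j/\alpha_0$ and $b=\max_jb_j$. For $b<1$, define
$$A_j=\frac{\epsilon_j^{\alpha_j^*}}{\mathbb E\,\epsilon_j^{\alpha_j^*}}=(1-b_j^2)e^{b_jL_j},\qquad 
\delta_j=\mathbb E(A_j-1)^+=\frac{b_j(1-b_j^2)^{1/b_j}}{2(1-b_j)} .$$
Then $0<\delta_j<1$, and $\delta_j\sim b_j/2$ as $b_j\to0$. The constants in (1) are $c_{ij}=\mathbb E\min(A_i,A_j)$ and $C_{ij}=\mathbb E\max(A_i,A_j)$.

### 2.2 Tail Properties

#### 2.2.1 Equivalence at every threshold

A random vector $Y$ is *positively dependent through stochastic ordering* (PDS; Block et al., 1985) if, for each $j$, some version of the law of $Y$ given $Y_j=y$ is stochastically nondecreasing in $y$. Our first condition is the following.

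**(C1)** $X^*$ is positive and $Y=\log X^*$ is PDS. Each $Y_j$ has a log-concave density, and each $X_j^*$ has a regularly varying tail with index $\alpha^*_j>0$.

**Theorem 1 (Uniform Joint Tail Equivalence).** Assume (C1) and $\alpha_0>\max_j\alpha_j^*$.

(a) For every nonnegative, measurable, componentwise nondecreasing function $f$,
$$\prod_{j=1}^D(1-\delta_j)\;\mathbb Ef(U^*)\;\le\;\mathbb Ef(U)\;\le\;\prod_{j=1}^D(1+\delta_j)\;\mathbb Ef(U^*).$$

(b) For every $\boldsymbol v\in(0,1]^D$,
$$\prod_{j=1}^D(1-\delta_j)\le \frac{P(\boldsymbol v)}{P^*(\boldsymbol v)}\le1 .$$
In particular, $\eta=\eta^*$ whenever either exists.

(c) Suppose also that $P^*(v)$ is regularly varying at zero with index $\kappa$. Let $m=\lceil\kappa\rceil$, and let $A_{(1)}\le\dots\le A_{(D)}$ be the ordered $A_j$. Then
$$\liminf_{v\to0}\frac{P(v)}{P^*(v)}\ge\mathbb E\big[A_{(1)}\cdots A_{(m-1)}A_{(m)}^{\kappa-m+1}\big].$$

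Part (a) holds for any choice of data margins, since quantile functions are increasing. It covers the probability that a regional total exceeds a given level, the probability of at least $k$ exceedances, and expected excess losses. The constants do not depend on how rare the event is.

**Proposition 1 (Stochastic monotonicity).** Models (M1), (M2) and (M4) satisfy (C1) at every finite set of sites.

**Corollary 1 (Uniform equivalence for (M1), (M2) and (M4)).** For every $D$, Theorem 1 applies to (M1) and (M2) if $\alpha_0>2$, and to (M4) if $\alpha_0>1$. For pairs, it gives $\eta_{ij}=\eta^*_{ij}$ and $c_{ij}\chi^*_{ij}\le\chi_{ij}\le\chi^*_{ij}$ whenever these limits exist, together with
$$(1-\delta_i)(1-\delta_j)\,\chi^*_{ij}(v)\le\chi_{ij}(v)\le\chi^*_{ij}(v),\qquad 0<v\le1 .$$

For these models the case $D=2$, $v\to0$ therefore recovers (1), with half the requirement on $\alpha_0$.

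Some structural assumption is needed beyond pairs. Take $(W_1,W_2,W_3)$ with positive correlations, and replace one coordinate, chosen uniformly at random, by an independent uniform variable on $(0,1)$. Every pair keeps its regularly varying tails and its value of $\eta^*_{ij}$. Yet $P^*(v)=0<P(v)$ for $v\le2/3$, whatever $\alpha_0$ is.

#### 2.2.2 Dependence on the number of sites

The factors in Theorem 1(a) and (b) are exponential in $D$. For joint exceedances, $D$ can be replaced by the effective number of sites, up to a logarithm. This requires control of how quickly $P^*$ falls when all thresholds rise together.

Say that a random vector $Y$ has *dilation order $\beta$ about $o\in\mathbb R^D$* if
$$\Pr(Y>o+ty)\ge\{\Pr(Y>o+y)\}^{t^\beta}\qquad\text{for all }y\in\mathbb R^D,\ t\ge1.\tag{2}$$

**(C2)** $Y=\log X^*$ has dilation order 4 about a point $o$ with $\Pr(Y_j>o_j)\ge1/14$ for all $j$.

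**Theorem 2 (Joint Tail Equivalence in High Dimensions).** Assume (C1) and $b<1$. Then $1\le\kappa^*(v)\le D$ for $0<v<1$. Write $\sigma(\kappa)=b\log(D/\kappa)-\log(1-b^2)$.

(a) Assume (C2). Let $v\le0.05$, $w=\log(1/v)$ and $\kappa=\kappa^*(v)$. Then
$$0\le\log\frac{P^*(v)}{P(v)}\le\frac{b\kappa}2+\kappa w\left\{\Big(1+\frac{\sigma(\kappa)}{w-\log14}\Big)^4-1\right\}.\tag{3}$$
If also $b\le1/2$ and $D\le v^{-1/b}$, then, for an absolute constant $C_0$,
$$0\le\log\frac{P^*(v)}{P(v)}\le C_0\,b\,\kappa\log\frac{eD}{\kappa}.\tag{4}$$

(b) If $P^*(v)$ is regularly varying at zero with index $\kappa$, then
$$\limsup_{v\to0}\log\frac{P^*(v)}{P(v)}\le b\kappa\log\frac D\kappa+\kappa\Big\{\frac b2-\log(1-b^2)\Big\}.$$

The restriction on $D$ in (4) is mild. With $v=0.05$ and $b=1/5$, it allows 3.2 million sites.

**Proposition 2 (Dilation inequality).** Models (M1), (M2) and (M4) satisfy (C2) at every finite set of sites.

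Hence (4) holds for these models with one constant, whatever the sites, nonnegative correlations, variogram, knots and surface $\phi(s)$. The next result shows that its order cannot be improved.

**Proposition 3 (Sharpness).** In (M4) with constant $\phi\le1/2$, take $m$ independent clusters, each of $n\ge2$ coincident sites. Then $D=mn$ and $\kappa^*(v)=m$. Let $b<1$.

(a) For each $v\le0.05$ and all sufficiently small $\phi$,
$$\log\frac{P^*(v)}{P(v)}>\frac1{10}\,b\,m\log\frac{eD}m .$$

(b) For every $\phi\le1/2$, $\ \lim_{v\to0}\log\{P^*(v)/P(v)\}\ge bm\log(D/m)-bm\log2$.

Part (b) shows that the coefficient of $b\kappa\log(D/\kappa)$ in Theorem 2(b) is exact.

Model (M3) takes negative values and does not satisfy (C1). Its finite rank gives a substitute bound.

**Proposition 4 (Model (M3)).** Let $b=\gamma/\alpha_0\le b_0<1$. There is a constant $C$, depending only on $(K,\gamma,b_0)$, such that, for all sets of $D$ sites and all $\boldsymbol v\in(0,0.05]^D$,
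$$\big|\log\{P(\boldsymbol v)/P^*(\boldsymbol v)\}\big|\le C\,b\log(eD).$$

We can now say how light the nugget must be as a monitoring network becomes dense. Write $P_{\mathcal A}$ for the joint exceedance probability at a set of sites $\mathcal A$.

**Corollary 2 (The $\log D$ threshold for (M1)–(M4)).** Fix one of (M1)–(M4) on a compact set $\mathcal S\subset\mathbb R^2$. Assume that $\phi$ and the $B_k$ are continuous, and that $Z$, $R$ and, in (M2), the Gaussian process defining $R$ have continuous paths. For each $D$, let $\mathcal S_D$ be any set of $D$ points of $\mathcal S$, and let $\alpha_0=\alpha_0(D)>\sup_s\alpha^*(s)$. Then, as $D\to\infty$,
$$\max_{\emptyset\ne\mathcal A\subseteq\mathcal S_D}\ \sup_{0<v\le0.05}\left|\frac{P_{\mathcal A}(v)}{P^*_{\mathcal A}(v)}-1\right|\to0
\quad\text{if and only if}\quad\frac{\alpha_0(D)}{\log D}\to\infty .$$

### 2.3 Numerical Illustration

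Table 1 evaluates two bounds for (M4). The first row is Theorem 1(b) in the least favourable case $\alpha^*=1$. The second is the bound $(1-b^2)(2/n)^b$ from Appendix A.5, for one cluster of $n=590$ coincident sites with $\alpha^*=1$. The values $\alpha_0=2,5,10$ appear in the illustration of Shi, Zhang and Shaby (2026), and 21 is approximately their prior median.

**Table 1.** Bounds on $P(v)/P^*(v)$.

| $\alpha_0$ | 2 | 5 | 10 | 21 |
|---|---|---|---|---|
| Any pair, any threshold: at least | 0.51 | 0.80 | 0.90 | 0.95 |
| 590 coincident sites, $v\to0$: at most | 0.05 | 0.31 | 0.57 | 0.77 |

Coincident sites are an extreme design, so the second row does not describe their fitted model. It shows that a nugget which changes every pairwise probability by less than 5% can lower a many-site probability by more than 20%.

## 3. Discussion

For (M1), (M2) and (M4), the nuggeted and smooth copulas are comparable on all increasing events once the nugget is lighter tailed than the margins. The decay exponents of joint exceedance probabilities are therefore preserved under a condition that does not involve $D$. Preserving the probabilities themselves needs more: on a compact domain, $\alpha_0$ must grow faster than $\log D$. This is relevant to the prior on $\alpha_0$ when the nugget is intended only as a computational device.

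The results have limits. Condition (C1) does not follow from the hypotheses behind (1), so (1) applies to some latent processes that we do not cover. The constant $C_0$ obtained from (3) is large, and we have not optimised it. The constant for (M3) depends on the number of knots. Finally, we compare the two models at the same parameter values and make no claim about their posterior distributions.

## Appendix A. Technical proofs

### A.1 Proof of Theorem 1

Let $G_j$ be the survival function of $Y_j$, let $\Lambda_j=-\log G_j$, and let $T_j=G_j(Y_j)=1-U_j^*$. Log-concavity makes $\Lambda_j$ convex, and regular variation gives $\Lambda_j(y)/y\to\alpha_j^*$ as $y\to\infty$. Hence all slopes of $\Lambda_j$ lie in $[0,\alpha_j^*]$.

For $0<v<1$, let $y_j(v)$ be the $1-v$ quantile of $\log X_j$, and put
$$V_j(v)=G_j\{y_j(v)-L_j/\alpha_0\},\qquad V_j(0)=0,\quad V_j(1)=1 .$$
The variable $V_j(v)$ is a function of $L_j$, is nondecreasing in $v$, and has mean $v$. Almost surely, for all $v$, we have $U_j>1-v$ if and only if $T_j<V_j(v)$. Conditioning on the nuggets gives
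$$P(\boldsymbol v)=\mathbb E\,P^*\{V_1(v_1),\dots,V_D(v_D)\}.\tag{5}$$

**Lemma 1.** Let $b_j\le a<1$ and $A=(1-a^2)e^{aL_j}$. For all $v\in(0,1]$ and $t>0$,
$$\mathbb E\min\{t,V_j(v)/v\}\ge\mathbb E\min(t,A),\qquad \mathbb E\max\{t,V_j(v)/v\}\le\mathbb E\max(t,A).$$
Moreover, $V_j(v)/v\to A_j$ almost surely and in $L^1$ as $v\to0$.

*Proof.* We use the single-crossing argument of Karlin and Novikoff (1963). Write $V=V_j(v)/v$. It is nondecreasing in $L_j$, while $V/A$ is nonincreasing in $L_j$ by the slope bound. Thus $V-A$ has mean zero and can change sign only from positive to negative. It follows that $\mathbb E[(V-A)\mathbb 1(L_j>\ell)]\le0$ for every $\ell\in[-\infty,\infty]$. The event $\{V>t\}$ has the form $\{L_j>\ell\}$, so
$$\mathbb E(V-t)^+\le\mathbb E[(A-t)\mathbb 1(V>t)]\le\mathbb E(A-t)^+ .$$
Both inequalities follow because $\mathbb EV=\mathbb EA=1$.

As $v\to0$, regular variation gives $V_j(v)/G_j\{y_j(v)\}\to e^{b_jL_j}$. This ratio is bounded by the integrable variable $\max(1,e^{b_jL_j})$. Dividing the ratio by its mean proves the last claim. ∎

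*Part (a).* By integrating over level sets, it suffices to treat the indicator of an increasing Borel set $\mathcal H$. We replace $U_j^*$ by $U_j$ for $j=1,\dots,D$ in turn, and show that step $j$ multiplies the probability of $\mathcal H$ by a factor in $[1-\delta_j,1+\delta_j]$.

Let $\tau$ be the length of the interval
$$\{u\in[0,1]:(U_1,\dots,U_{j-1},u,U^*_{j+1},\dots,U_D^*)\in\mathcal H\}.$$
For fixed $L_1,\dots,L_{j-1}$, it is a nondecreasing function of $Y$. By the PDS property, the law of $\tau$ given $T_j=t$ is stochastically nonincreasing in $t$. Using conditional quantiles, we may therefore represent $(T_j,\tau)$ as $(T,q(T,\omega))$. Here $T$ and $\omega$ are independent uniform variables, independent of $L_j$, and $q$ is nonincreasing in its first argument.

Fix $\omega$ and suppress it. There is $t_0\in[0,1]$ such that $q(t)>t$ for $t<t_0$ and $q(t)<t$ for $t>t_0$. By monotonicity,
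$$q(t)\ge t_0\quad(t<t_0),\qquad q(t)\le t_0\quad(t>t_0).\tag{6}$$
Before the replacement, the event lies between $\{T<q(T)\}$ and $\{T\le q(T)\}$. Its probability is therefore $\mathbb Et_0$.

After the replacement, the event is $\{U_j>1-\tau\}=\{T_j<V_j(\tau)\}$ up to a null set, since $U_j$ has a continuous law given $Y$ and the other nuggets. By (6), the set $\{t\in(0,1):t<V_j(q(t))\}$ has Lebesgue measure between $\min\{t_0,V_j(t_0)\}$ and $\max\{t_0,V_j(t_0)\}$. By Lemma 1, its mean measure over $L_j$ lies between $(1-\delta_j)t_0$ and $(1+\delta_j)t_0$. Averaging over $\omega$ completes the step.

*Part (b).* The lower bound is a case of (a). For the upper bound, write
$$P^*(\boldsymbol v)=\int_0^{v_j}\Pr(T_i<v_i\text{ for all }i\ne j\mid T_j=t)\,dt .$$
The integrand is nonincreasing, so $P^*$ is concave in each coordinate. The $V_j(v_j)$ are independent with means $v_j$. Applying Jensen's inequality to (5), one coordinate at a time, gives $P\le P^*$. The claim about $\eta$ follows on taking logarithms.

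*Part (c).* In each coordinate $P^*$ is concave, nondecreasing and zero at zero. Hence
$$P^*(\boldsymbol v')\ge P^*(\boldsymbol v)\prod_j\min(1,v_j'/v_j).\tag{7}$$
In particular $v^D\le P^*(v)\le v$, so $\kappa^*(v)$ and the index $\kappa$ lie in $[1,D]$.

Fix the nuggets and put $t=A_{(m)}$. By (7) and Lemma 1, as $v\to0$,
$$\frac{P^*\{V_1(v),\dots,V_D(v)\}}{P^*(v)}\ge\frac{P^*(tv)}{P^*(v)}\prod_j\min\Big\{1,\frac{V_j(v)}{tv}\Big\}\longrightarrow t^\kappa\prod_{i<m}\frac{A_{(i)}}t .$$
Fatou's lemma and (5) finish the proof. ∎

Corollary 1 follows from Theorem 1, Proposition 1 and the indices in Section 1.2. When $\chi^*_{ij}>0$, part (c) applies with $\kappa=1$ and gives the constant $c_{ij}$.

### A.2 Proof of Theorem 2

The bounds on $\kappa^*(v)$ were obtained after (7). Fix any $\kappa\in[1,D]$, and put $\sigma=\sigma(\kappa)$. By (5), (7) and Lemma 1 with $a=b$,
$$P(v)\ge P^*(ve^{-\sigma})\Big[\mathbb E\min\big\{1,(D/\kappa)^be^{bL_1}\big\}\Big]^D
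=P^*(ve^{-\sigma})\Big\{1-\frac{b\kappa}{2(1+b)D}\Big\}^D .$$
For the equality, note that $L_1<-\log(D/\kappa)$ has probability $\kappa/(2D)$ and that the undershoot is standard exponential. Since $\log(1-x)\ge-(1+b)x$ for $0\le x\le b/(1+b)$,
$$P(v)\ge e^{-b\kappa/2}P^*(ve^{-\sigma}).\tag{8}$$
Part (b) follows, because in that case $P^*(ve^{-\sigma})/P^*(v)\to e^{-\kappa\sigma}$.

For (a), take $\kappa=\kappa^*(v)$ and choose $y$ with $\Lambda_j(y_j)=w$ for all $j$. Put $t=1+\sigma/(w-\log14)$. Since $\Lambda_j$ is convex and $\Lambda_j(o_j)\le\log14$,
$$\Lambda_j\{o_j+t(y_j-o_j)\}\ge w+(t-1)\{w-\Lambda_j(o_j)\}\ge w+\sigma .$$
Thus (C2) gives
$$P^*(ve^{-\sigma})\ge\Pr\{Y>o+t(y-o)\}\ge P^*(v)^{t^4}.$$
Substituting this in (8) and using $P^*(v)=e^{-\kappa w}$ gives the upper bound in (3). The lower bound is Theorem 1(b).

For $v\le0.05$ we have $w-\log14\ge w/9$. If $b\le1/2$, then $\sigma\le b\log(eD/\kappa)$. If also $b\log D\le w$, then $\sigma\le2w$. Hence $t-1\le9\sigma/w\le18$, and $w(t^4-1)\le36\cdot19^3\sigma$. This proves (4). ∎

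### A.3 Proof of Proposition 1

In all three models $Y=Y'+Y''$, where $Y_j'$ is a positive multiple of $\log R_j$, $Y_j''$ is a positive multiple of $\log W_j$, and the two vectors are independent.

*Margins.* The variable $\log W_j$ is exponential, and so is $\log R_j$ in (M1) and (M2). In (M4), $R_j$ is Lévy with scale $\bar\gamma_j=[\sum_k\{B_k(s_j)\gamma_k\}^{1/2}]^2$. Its logarithm has density proportional to $\exp(-y/2-\bar\gamma_je^{-y}/2)$. All these densities are log-concave, and convolution preserves log-concavity. Regular variation was recalled in Section 1.2.

*Reduction to the two factors.* We use the following theorem of Efron (1965). If $\xi'$ and $\xi''$ are independent with log-concave densities, and $\psi$ is bounded and nondecreasing in each argument, then $\mathbb E\{\psi(\xi',\xi'')\mid\xi'+\xi''=y\}$ is nondecreasing in $y$.

Suppose that $Y'$ and $Y''$ are PDS, and let $f$ be bounded and nondecreasing. Then
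$$\psi(y',y'')=\mathbb E\{f(Y)\mid Y_j'=y',\,Y_j''=y''\}$$
is nondecreasing in each argument, so Efron's theorem shows that $Y$ is PDS. Strictly increasing marginal transformations preserve PDS. It remains to treat $Z$ and $R$.

*The Gaussian factor.* Let $\Sigma$ be the correlation matrix. The vector $Z-Z_j\Sigma_{\cdot j}$ is independent of $Z_j$, and $\Sigma_{\cdot j}\ge0$. Hence $Z$ is PDS.

*The scale in (M1) and (M2).* The claim is immediate in (M1). On unit Fréchet margins, a Brown–Resnick vector has the form
$$\tilde R=\max_{i\ge1}\Theta^{(i)}/\Gamma_i .$$
Here the $\Gamma_i$ are unit Poisson arrival times, and the $\Theta^{(i)}$ are independent copies of a log-Gaussian vector with unit means. The law of $\tilde R$ depends only on the variogram (Kabluchko et al., 2009), so we may take $\Theta_j^{(i)}\equiv1$. Then $\tilde R_j=1/\Gamma_1$. Given $\tilde R_j=r$, the vector is distributed as
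$$\max_i\Theta^{(i)}\big/\{1/r+(\Gamma_i-\Gamma_1)\},$$
which increases with $r$.

*The scale in (M4).* Knots with $B_k(s_j)=0$ are independent of $R_j$ and of the remaining knots. For the remaining knots, the variables $B_k(s_j)S_k/\bar\gamma_j$ are distributed as the increments of a $1/2$-stable subordinator over a partition of $[0,1]$. The intervals have lengths $\{B_k(s_j)\gamma_k/\bar\gamma_j\}^{1/2}$, and the total $R_j/\bar\gamma_j$ is standard Lévy.

We use the representation of Aldous and Pitman (1998); see also Pitman (2003, Section 8). Given that the total equals $r$, the jumps in size-biased order are jointly distributed as
$$\frac1{1/r+Q_{n-1}}-\frac1{1/r+Q_n}=\frac{Q_n-Q_{n-1}}{(1/r+Q_{n-1})(1/r+Q_n)},\qquad n\ge1,$$
where $Q_0=0$ and the increments of $(Q_n)$ are independent squares of standard normal variables. Every jump in this representation increases with $r$. The jump locations are independent uniform variables, independent of the sizes. Using the same $Q_n$ and the same locations for all $r$ gives a coupling in which every $S_k$, and hence every $R_i$, is nondecreasing in $r$. ∎

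### A.4 Proof of Proposition 2

Inequality (2) extends by limits to vectors $y$ with infinite entries. It is preserved by weak convergence to a law with continuous margins, and it remains true if $\beta$ is increased.

**Lemma 2.**

(i) If $Y$ has dilation order $\beta$ about $o$, and $g_j:\mathbb R\to\mathbb R$ are convex and nondecreasing, then $(g_j(Y_j))_j$ has order $\beta$ about $(g_j(o_j))_j$.

(ii) If independent vectors $Y',Y''$ have orders $\beta',\beta''$ about $o',o''$, then $Y'+Y''$ has order $\beta'+\beta''$ about $o'+o''$.

(iii) Suppose that $h(p)=-\log\Pr(Y>p)$ is finite and locally Lipschitz, and that $p\cdot\nabla h(p)\le\beta h(p)$ almost everywhere. Then $Y$ has order $\beta$ about $0$.

*Proof.* In (i) and (ii), translate all centres to zero.

(i) Convexity gives $g(Y/t)\le g(Y)/t$, and $\{x:g(x)>y\}$ is an open upper orthant, possibly with infinite corner entries. Therefore
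$$\Pr\{g(Y)>ty\}\ge\Pr\{g(Y/t)>y\}\ge\Pr\{g(Y)>y\}^{t^\beta}.$$

(ii) Condition on $Y'$, apply (2) to $Y''$, and use Jensen's inequality. This gives
$$\Pr(Y'/t+Y''/t>y)\ge\Pr(Y'/t+Y''>y)^{t^{\beta''}}.$$
Now repeat the argument, conditioning on $Y''$.

(iii) By Fubini's theorem in polar coordinates, $t\mapsto t^{-\beta}h(tp)$ is nonincreasing for almost every $p$. Continuity extends this to every $p$. ∎

The next lemma is the main step. Its constants do not depend on the number of knots. We select a few knots that account for a joint exceedance, and then enlarge only those. The selection is in the spirit of decision-tree bounds on the influences of Boolean functions (O'Donnell and Servedio, 2007).

**Lemma 3.** Let $a_{jk}\ge0$, and let $S_1,\dots,S_K$ be independent.

(i) If the $S_k$ are standard Lévy and $R_j=\sum_ka_{jk}S_k$, with $\sum_k\sqrt{a_{jk}}=1$ for every $j$, then $\log(R/30)$ has dilation order 2 about $0$.

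(ii) If the $S_k$ are unit Fréchet and $R_j=\max_ka_{jk}S_k$, with $\sum_ka_{jk}=1$ for every $j$, then $\log R$ has dilation order 1 about $0$.

*Proof of (i).* For $p\in\mathbb R^D$, put
$$\xi_{jk}=\frac{a_{jk}S_k}{30e^{p_j}},\qquad \mathcal E=\Big\{\sum_k\xi_{jk}>1\text{ for all }j\Big\},\qquad h(p)=-\log\Pr(\mathcal E).$$
The function $h$ is finite and nondecreasing. It is locally Lipschitz because each $\log R_j$ has a bounded density. Fix a point $p$ of differentiability. Order the sites so that $p_1\ge\dots\ge p_d>0$ and $p_j\le0$ for $j>d$. By Lemma 2(iii), it suffices to prove
$$\sum_{j\le d}p_j\,\partial_jh(p)\le2h(p).\tag{9}$$

*Step 1: selecting knots.* Say that a set $I$ of knots *covers* site $j$ if $\sum_{k\in I}\xi_{jk}\ge1/2$. Call $I$ *complete* if it covers all $j\le d$. Otherwise let $j(I)$ be the first site it does not cover. These notions depend only on $S_I=(S_k)_{k\in I}$. Put $c=3/\pi^2$, so that $\sum_{n\ge1}c/n^2=1/2$.

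Start with $I=\emptyset$. While $I$ is incomplete, put $j=j(I)$ and do the following.

1. Rank the values $\xi_{jk}$, $k\notin I$, in decreasing order, breaking ties by index.
2. Find the least $n$ for which the $n$th value exceeds $c/n^2$.
3. Add the first $n$ knots to $I$.

On $\mathcal E$ the ranked values sum to more than $1/2$, so such an $n$ exists and the procedure ends with a complete set. Sites are handled in increasing order, and a site may need several rounds.

Let $N_j$ be the total number of knots added for site $j$, and put $\bar N_j=\mathbb E(N_j\mid\mathcal E)$. Let $I_m$ be the current set when sites $1,\dots,m$ are first all covered. Then $|I_m|=N_1+\dots+N_m$. Decreasing the $S_k$ with $k\notin I_m$ does not change the run up to that time: in each round, the first $n$ ranked knots and their values stay the same.

*Step 2: few knots are selected.* Put $z_j=e^{p_j/2}$ and $x=(\pi/45)^{1/2}$, and note that $x<1/(1+e)$. Since $\Pr(S_k>s)\le\{2/(\pi s)\}^{1/2}$,
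$$z_j\Pr(\xi_{jk}>c/n^2)\le nx\sqrt{a_{jk}}.$$
Summing over nonempty sets $J$ of knots and using $n^n/n!\le e^{n-1}$ gives
$$\sum_{J\ne\emptyset}\ \prod_{k\in J}z_j\Pr(\xi_{jk}>c/|J|^2)\le\sum_{n\ge1}\frac{(nx)^n}{n!}\le\frac x{1-ex}\le1.\tag{10}$$
Define $\Omega(I)=1$ if $I$ is complete. Otherwise, with $j=j(I)$, define
$$\Omega(I)=\sum_{\emptyset\ne J\subseteq I^c}z_j^{|J|}\,\mathbb 1\{\xi_{jk}>c/|J|^2\text{ for all }k\in J\}\,\Omega(I\cup J).$$
Downward induction on $|I|$ shows that $\mathbb E\{\Omega(I)\mid S_I\}\le1$. Indeed, condition each term first on $S_{I\cup J}$ and apply the induction hypothesis. Then use (10) and the independence of $S_J$ and $S_I$.

On $\mathcal E$, the run in Step 1 contributes the term $\prod_{j\le d}z_j^{N_j}$ to $\Omega(\emptyset)$. Hence $\mathbb E[\mathbb 1_{\mathcal E}\prod_{j\le d}z_j^{N_j}]\le1$. Jensen's inequality, conditionally on $\mathcal E$, yields
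$$\sum_{j\le d}p_j\bar N_j\le2h(p).\tag{11}$$

*Step 3: enlarging the selected knots.* Fix $m\le d$ and $t>1$. On $\mathcal E$, let $\Psi$ multiply $S_k$ by $t$ for $k\in I_m$ and leave the other knots unchanged.

The map $\Psi$ is injective. The vector $\Psi(S)/t$ agrees with $S$ on $I_m$ and is smaller elsewhere. Running the procedure on it therefore recovers $I_m$, and hence $S$.

The Lévy density $f(s)=(2\pi)^{-1/2}s^{-3/2}e^{-1/(2s)}$ satisfies $tf(ts)\ge t^{-1/2}f(s)$. On each set $\mathcal E\cap\{I_m=I\}$ the map $\Psi$ is linear, and the images of these sets are disjoint. A change of variables and Jensen's inequality give
$$\Pr\{S\in\Psi(\mathcal E)\}\ge\mathbb E\big[\mathbb 1_{\mathcal E}\,t^{-|I_m|/2}\big]\ge e^{-h(p)}\,t^{-(\bar N_1+\dots+\bar N_m)/2}.$$
On $\Psi(\mathcal E)$, the sum $\sum_k\xi_{jk}$ exceeds $(1+t)/2$ for $j\le m$ and exceeds 1 for all $j$. With $\mathbf e_j$ the unit vectors, it follows that
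$$h\Big\{p+\log\Big(\frac{1+t}2\Big)(\mathbf e_1+\dots+\mathbf e_m)\Big\}-h(p)\le\frac{\log t}2\sum_{j\le m}\bar N_j .$$
Letting $t\downarrow1$ gives $\sum_{j\le m}\partial_jh(p)\le\sum_{j\le m}\bar N_j$. Multiply this by $p_m-p_{m+1}$ for $m<d$ and by $p_d$ for $m=d$, and add. Together with (11), this proves (9).

*Proof of (ii).* Put $\xi_{jk}=a_{jk}S_ke^{-p_j}$ and $\mathcal E=\{\max_k\xi_{jk}>1\text{ for all }j\}$, and repeat the three steps with these changes.

In Step 1, $I$ covers $j$ if $\max_{k\in I}\xi_{jk}>1$, and each round adds the single highest-ranked knot.

In Step 2, take $z_j=e^{p_j}$, and let the sum defining $\Omega$ run over singletons $\{k\}$ with $\xi_{jk}>1$. In place of (10) we have $\sum_kz_j\Pr(\xi_{jk}>1)\le\sum_ka_{jk}=1$. This gives $\sum_{j\le d}p_j\bar N_j\le h(p)$.

In Step 3, the Fréchet density satisfies $tf(ts)\ge t^{-1}f(s)$, and on $\Psi(\mathcal E)$ we have $\max_k\xi_{jk}>t$ for $j\le m$. This again gives $\sum_{j\le m}\partial_jh\le\sum_{j\le m}\bar N_j$. Hence $p\cdot\nabla h\le h$. ∎

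*The Gaussian factor.* Let $\Sigma$ be nonsingular, and put $h(z)=-\log\Pr(Z>z)$ and $\mu=\mathbb E(Z\mid Z>z)$. With $\varphi_\Sigma$ the Gaussian density, differentiating $\Pr(Z>z)=\int_{x>0}\varphi_\Sigma(x+z)\,dx$ gives $\nabla h=\Sigma^{-1}\mu$. By Jensen's inequality,
$$\exp(\mu^{\mathsf T}\Sigma^{-1}\mu/2)=\mathbb E\exp(\mu^{\mathsf T}\Sigma^{-1}Z)\ge e^{-h(z)}\exp(\mu^{\mathsf T}\Sigma^{-1}\mu).$$
Since $\nabla h\ge0$ and $z\le\mu$, we obtain
$$z\cdot\nabla h(z)\le\mu^{\mathsf T}\Sigma^{-1}\mu\le2h(z).$$
Thus $Z$ has order 2 about $0$, and singular $\Sigma$ follow by weak limits. The map $-\log(1-\Phi)$ is convex. By Lemma 2(i), $Y''$ has order 2 about its vector of medians.

*The scale factor.* In (M4), Lemma 3(i) applies to $R_j/\bar\gamma_j$. So $Y'$ has order 2 about a centre that each coordinate exceeds with probability $2\Phi(30^{-1/2})-1>0.144>1/7$.

In (M2), fix a realisation of the spectral vectors of Appendix A.3, and put $a_{jk}=\Theta_j^{(k)}/\sum_{l\le K}\Theta_j^{(l)}$. By the law of large numbers, for almost every realisation the max-linear distribution function $\exp(-\sum_k\max_ja_{jk}/r_j)$ converges to that of $\tilde R$ as $K\to\infty$. Lemma 3(ii) therefore gives order 1 for $\log\tilde R$. The map from $\log\tilde R_j$ to $\log R_j$ is the Gumbel cumulative hazard, which is convex. So $Y'$ has order 1 about a centre that each coordinate exceeds with probability $1-e^{-1}$. Model (M1) is the max-linear case $K=1$.

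In every case, Lemma 2(ii) gives order 4 for $Y=Y'+Y''$. By independence, each coordinate exceeds its centre with probability at least $\frac17\cdot\frac12=\frac1{14}$. ∎

### A.5 Proof of Proposition 3

Different clusters use disjoint knots and uncorrelated Gaussian variables. We have $b=1/\alpha_0$ and $P^*(v)=v^m$. By (5), $P(v)=\{\mathbb E\min_{i\le n}V_i(v)\}^m$. Put
$$\theta_n=\mathbb E\min_{i\le n}e^{L_i}=\int_0^1(1-t/2)^n\,dt+\int_1^\infty(2t)^{-n}\,dt=\frac{2-2^{-n}}{n+1}+\frac{2^{-n}}{n-1}.$$
Then $\theta_2=5/6$ and $\theta_n\le2/n$. Consequently $\theta_n<(en)^{-1/10}$ for all $n\ge2$. By Jensen's inequality, $\mathbb E\min_ie^{bL_i}\le\theta_n^b$.

For (b), Lemma 1 gives
$$\frac{P(v)}{P^*(v)}\longrightarrow\Big(\mathbb E\min_{i\le n}A_i\Big)^m\le\big\{(1-b^2)(2/n)^b\big\}^m .$$

For (a), first take $\phi=0$, so that $X_i^*$ is standard Pareto. Let $x$ be the $1-v$ quantile of $X_i$. Then $V_i(v)=\min(1,e^{bL_i}/x)$, and $v\ge\frac12\min(1,1/x)$ forces $x\ge10$. Also
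$$xv=\mathbb E\min(x,e^{bL_1})=\frac1{1-b^2}-\frac{b\,x^{1-1/b}}{2(1-b)}\ge1 .$$
The last inequality is equivalent to $x^{\alpha_0-1}\ge(1+\alpha_0)/2$, which holds for $x\ge10$ and $\alpha_0>1$. Therefore
$$\mathbb E\min_iV_i(v)\le\theta_n^b/x<v\,(en)^{-b/10},$$
which is the claim at $\phi=0$. As $\phi\to0$, we have $R^\phi W\to W$ almost surely, so the nuggeted quantiles and $P(v)$ converge. The strict inequality thus persists for small $\phi>0$. ∎

### A.6 Proof of Proposition 4

Rescale each site so that $R_j=\sum_ka_{jk}S_k$ with $\max_ka_{jk}=1$. This changes neither copula. For $x>0$, let $H(x)=\Pr(X^*>x)$, which is positive because the correlations are nonnegative. Let $H_j$ denote its margins. Below, $C$ denotes positive constants that depend only on $(K,\gamma,b_0)$.

*Moving thresholds.* The event $\{X^*>x\}$ is increasing in $S$. For $t\ge1$, the law of $tS_k$ is at most $t^\gamma$ times the law of $S_k$. Scaling all knots gives
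$$H(x)\le t^{K\gamma}H(tx).$$
At any site $j$, some knot contributes at least $R_j/K$. Scaling that knot by $Kt$, and summing over its $K$ possible identities, gives
$$H(x)\le K(Kt)^\gamma H(x_1,\dots,tx_j,\dots,x_D).$$
For $x,x'>0$, let $d_1\ge d_2\ge\dots$ be the ordered values of $|\log(x_j'/x_j)|$, padded with zeros. We may raise all thresholds by the factor $e^{d_1}$. Alternatively, we may raise all of them by $e^{d_K}$ and then raise at most $K-1$ individually. These two routes give
$$\Big|\log\frac{H(x')}{H(x)}\Big|\le\Xi:=\min\{K\gamma d_1,\ C+\gamma(d_1+\dots+d_K)\}.\tag{12}$$

*Averaging over the nuggets.* Take $x_j'=x_j/\epsilon_j$, so that the $\gamma d_i$ are the ordered values of $b|L_j|$. If $b\le1/(2K)$, Jensen's inequality gives
$$\mathbb Ee^\Xi\le\big(\mathbb Ee^{\max_j|L_j|/2}\big)^{2Kb}\le(2D)^{2Kb}.$$
If $b>1/(2K)$, bound the sum of the $K$ largest $|L_j|$ by $K\log D+\sum_j(|L_j|-\log D)^+$. This gives
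$$\mathbb Ee^\Xi\le CD^{Kb}\Big\{1+\frac b{(1-b)D}\Big\}^D .$$
In both cases $\log\mathbb Ee^\Xi\le Cb\log(eD)$. Since $\mathbb Ee^{-\Xi}\ge1/\mathbb Ee^\Xi$,
$$\big|\log\{\Pr(X>x)/H(x)\}\big|\le Cb\log(eD)\qquad\text{for all }x>0.\tag{13}$$

*Matching quantiles.* Let $x_j$ and $x_j^*$ be the $1-v_j$ quantiles of $X_j$ and $X_j^*$. Both exceed 1, because $R_j\ge1$ and $\{1-\Phi(1)\}/2>0.05$. By (13) with $D=1$,
$$|\log\{H_j(x_j^*)/H_j(x_j)\}|\le Cb .$$
Let $\varphi$ be the standard normal density. For $y\ge1$,
$$-yH_j'(y)=\mathbb E\Big\{\frac y{R_j}\varphi\Big(\frac y{R_j}\Big)\Big\}\ge\frac{\varphi(1)}{2K}\Pr(y\le R_j\le2Ky)\ge\frac{\varphi(1)}{2K}(1-2^{-\gamma})^Ky^{-\gamma}.$$
The last step places one knot of weight 1 in $[y,2y]$ and the other knots in $[1,2]$. A union bound gives $H_j(y)\le K^{1+\gamma}\,\mathbb E\{(Z_j^+)^\gamma\}\,y^{-\gamma}$. Hence $-yH_j'(y)/H_j(y)\ge1/C$ on $[1,\infty)$, and so $|\log(x_j/x_j^*)|\le Cb$.

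By (12), $|\log\{H(x)/H(x^*)\}|\le Cb$. Since $P(\boldsymbol v)=\Pr(X>x)$ and $P^*(\boldsymbol v)=H(x^*)$, combining this with (13) proves the result. ∎

### A.7 Proof of Corollary 2

*Sufficiency.* The index $\alpha^*(s)$ is bounded, so $b\log D\to0$ uniformly over $\mathcal A$. For (M3), apply Proposition 4. For the other models, the conditions of (4) eventually hold. It is therefore enough to bound $\kappa^*_{\mathcal A}(v)$ uniformly over finite $\mathcal A\subset\mathcal S$ and $v\le0.05$.

Some positive moment of $X^*(s)$ is bounded over $\mathcal S$. By Markov's inequality, all $1-v$ quantiles are at most $v^{-C_1}$ for a constant $C_1$. Since $W\ge1$,
$$P^*_{\mathcal A}(v)\ge\Pr\Big\{\inf_{s\in\mathcal S}R(s)>v^{-C_1/\min\phi}\Big\}.$$
Moreover, there are constants $c_2,C_2>0$ such that $\Pr\{\inf_sR(s)>r\}\ge c_2r^{-C_2}$ for $r\ge1$. This is immediate in (M1). In (M2) it follows from $R(s)\ge\tilde R(s)\ge\Theta^{(1)}(s)/\Gamma_1$, where $\Theta^{(1)}$ is positive and continuous. In (M4) it follows from $R(s)\ge\{\inf_{s'}\sum_kB_k(s')\}\min_kS_k$. Thus $P^*_{\mathcal A}(v)\ge v^{C_3}$ for a constant $C_3$, as required.

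*Necessity.* Suppose that $\alpha_0\le C\log D$ along a subsequence. Divide a square containing $\mathcal S$ into $\lfloor D^{1/4}\rfloor^2$ equal cells. One cell contains a set $\mathcal A_D$ of at least $\sqrt D$ sites. Pass to a further subsequence along which $\mathcal A_D$ shrinks to a point $s_0$ and $\alpha_0\to a\in(0,\infty]$.

Fix $v=0.05$, and let $x^*>0$ be the $1-v$ quantile of $X^*(s_0)$. The distribution function of $X^*(s_0)$ is continuous, and it is strictly increasing near $x^*$. By path continuity, the smooth quantiles converge to $x^*$ uniformly on $\mathcal A_D$, and $P^*_{\mathcal A}(v)\to v$ uniformly over nonempty $\mathcal A\subseteq\mathcal A_D$.

If $a<\infty$, let $\mathcal A$ consist of two sites of $\mathcal A_D$. Then $P_{\mathcal A}(v)$ converges to its value for two coincident sites with nugget index $a$. That value is $\mathbb E\min(V_1,V_2)$, where $V_i$ is the exceedance probability given $\epsilon_i$. The $V_i$ are independent, identically distributed and nondegenerate with mean $v$, so the limit is less than $v$.

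If $a=\infty$, the nuggeted quantiles also converge to $x^*$ uniformly on $\mathcal A_D$. Each nugget is at most $e^{-1/(4C)}$ with probability at least $D^{-1/4}/2$. With probability tending to one, this happens at some site of $\mathcal A_D$. Consequently
$$\limsup P_{\mathcal A_D}(v)\le\Pr\{X^*(s_0)\ge e^{1/(4C)}x^*\}<v .$$
In both cases the relative error stays bounded away from zero along the subsequence. ∎
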